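# On No-Split Conditions for the Convex Clustering Path

Claude

*Autonomous unpublished manuscript*

***Abstract*—Convex clustering produces a hierarchy when fused points never separate as the penalty parameter grows. This no-split property is the counterpart of the LARS/homotopy equivalence for the LASSO. We study which norms and weights guarantee it for all data. With uniform weights, it holds for every sample size if and only if the norm is a sum of smooth norms on orthogonal subspaces. In particular, it fails for the ℓ∞-norm in dimension three or more. With fixed weights and an ℓp-norm, 1 < p < ∞, in dimension at least two, it forces every block of the weight graph to be a clique with rank-one weights. Near uniform weights, this condition is also sufficient. Finally, take the Euclidean norm in dimension at least two, and weights given by a non-increasing function of distance that is continuous at small distances. Then the property holds if and only if the function is constant. Every other such function, including the Gaussian kernel of any bandwidth, produces a split on some four points in the plane.**

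***Index Terms*—Convex clustering, solution path, homotopy, LARS, agglomeration, fusion penalty, and kernel weights.**

## I. Introduction

Given points $y_1,\dots,y_n\in\mathbb R^d$, convex clustering [1], [2] computes the centroids

$$x^*(\lambda)=\arg\min_x\Big\{\frac12\sum_i|y_i-x_i|^2+\lambda\sum_{i<j}w_{ij}\,h(x_i-x_j)\Big\},\tag{1}$$

where $\lambda>0$, $|\cdot|$ is the Euclidean norm, $h$ is a norm, and $w_{ij}=w_{ji}\geqslant0$. Points with equal centroids form a cluster. The pairs with $w_{ij}>0$ are the edges of the weight graph.

An edge $ij$ *splits* if $x_i^*(\lambda)=x_j^*(\lambda)$ but $x_i^*(\lambda')\neq x_j^*(\lambda')$ for some $\lambda'>\lambda$. We call the weights *agglomerative* for $h$ if no edge splits, whatever the data. In that case a forward algorithm, which merges fused neighbors and never revisits a merge, follows the exact path. Otherwise a forward-backward algorithm is needed, and the path need not be a dendrogram.

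The same distinction separates least angle regression (LARS) [3] from homotopy [4] for the LASSO. Duan *et al.* [5] showed that the positive cone condition of [3], under which the two algorithms agree, amounts to strict diagonal dominance of the inverse Gram matrix. That condition is easy to check and survives small perturbations of the design. It is natural to ask for its analogue in (1).

For $d=1$, splits are excluded on the unweighted chain [6], under a diagonal dominance condition [7], and under a condition on submodular penalties [8]. For the Euclidean norm, Hocking *et al.* [2] constructed a split with specially chosen weights, but observed none with uniform or Gaussian weights. Chiquet *et al.* [9] excluded splits for uniform weights, in a theorem stated for $\ell_q$-norms, and for distance-decreasing weights when $d=1$. Chi and Steinerberger [10] designed weights that reproduce a given tree. Jiang *et al.* [11] extended the uniform case to observations with multiplicities, and described the characterization of admissible norms and weights as largely open. The question matters because uniform weights can fail to separate even two disjoint balls [12], a defect that localized weights are meant to repair [13].

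In this paper, we answer the question completely for uniform weights and arbitrary norms. We also answer it for the Euclidean norm with $d\geqslant2$ and non-increasing distance kernels that are continuous at small distances: only constant kernels exclude splits. The latter result comes from a mechanism that imposes *equalities* on the weights, in contrast with the inequalities of [5].

Section II characterizes the norms. Section III treats fixed weights, Section IV treats distance-based weights, and Section V concludes.

## II. Uniform Weights and the Smooth Sum Condition

*Definition 1 (Notations):* $B$ is the unit ball of the norm dual to $h$, so that $\partial h(x)=\{f\in B:\langle f,x\rangle=h(x)\}$. The norm is *smooth* if it is differentiable away from $0$. For sets of indices, $w(C,D)=\sum_{i\in C,j\in D}w_{ij}$, and $\bar y_C$ is the mean of the data in $C$.

A configuration $x$ solves (1) if and only if there are *flows* $f_{ij}=-f_{ji}\in\partial h(x_i-x_j)$ such that

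$$y_i=x_i+\lambda\sum_{j\neq i}w_{ij}f_{ij}.\tag{2}$$

Thus any configuration with such flows is the solution for the data defined by (2). If $x$ is constrained to be constant on the cells of a partition, we obtain the *contracted problem*. Its optimality condition is

$$|C|\,(\bar y_C-x_C)=\lambda\sum_{D\neq C}w(C,D)f_{CD},\qquad f_{CD}=-f_{DC}\in\partial h(x_C-x_D).\tag{3}$$

The following sufficient condition extends the uniform case of [9], [11]. Its proof, given in the Appendix, adapts their idea of lifting a contracted solution.

*Theorem 1:* Let $h$ be smooth. There is $c>0$, depending only on $h$, such that the weights $w_{ij}=r_ir_j$ are agglomerative whenever $r_i>0$ and $\max_i r_i/\min_i r_i\leqslant1+cn^{-3/2}$.

*The Smooth Sum Condition (SSC):* We say that $h$ obeys the SSC if $\mathbb R^d$ is an orthogonal sum $E_1\oplus\dots\oplus E_k$ and $h(x_1+\dots+x_k)=\sum_l h_l(x_l)$ for $x_l\in E_l$, where each $h_l$ is a smooth norm on $E_l$.

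*Theorem 2:* The uniform weights $w_{ij}=1$ are agglomerative for every $n$ if and only if $h$ obeys the SSC.

*Proof:*

- SSC $\Rightarrow$ no split

  Problem (1) separates over the subspaces $E_l$, and Theorem 1 applies to each of them.

- No split $\Rightarrow$ SSC

  We use induction on $d$. If $h$ is smooth, there is nothing to prove. Otherwise, let $h$ be non-differentiable at $u\neq0$. Put $F=\partial h(u)$, let $\sigma$ be the support function of $F$, and let $\Pi$ be the orthogonal projection onto $L=\operatorname{span}(F-F)$. Then $L\neq\{0\}$ and $L\perp u$.

We will use the following fact. If $R_k\to\infty$, $\delta_k\to\delta$, $f_k\in\partial h(R_ku+\delta_k)$ and $f_k\to f$, then

$$f\in F,\qquad\langle f,\delta\rangle=\sigma(\delta).\tag{4}$$

The inclusion follows from homogeneity and the closed graph of $\partial h$. For any $f'\in F$, we have $\langle f_k-f',R_ku+\delta_k\rangle\geqslant0$ and $\langle f_k-f',u\rangle\leqslant0$. Hence $\langle f_k-f',\delta_k\rangle\geqslant0$, which gives the equality.

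*Step 1.* Let $h$ be differentiable at $z$ and at $z+tu$, with $t>0$, and put $G=\nabla h(z+tu)-\nabla h(z)$. We claim that $\Pi G=0$.

Suppose that $e=\Pi G\neq0$. Let $f^+$ and $f^-$ maximize and minimize $\langle e,\cdot\rangle$ on $F$, so that $\omega=\langle e,f^+-f^-\rangle>0$. Choose $f^0\in\partial h(e)$, and $\tau\in(0,1)$ with $2\tau h(e)<\omega$. For $n=N+3$ and $R>0$, define data by (2) at $\lambda=1$ from

$$x_1=x_2=R(z+tu),\qquad x_3=Rz,\qquad x_4=\dots=x_n=0.$$

Take $f_{12}=f^0$, $f_{13}=f^+$ and $f_{23}=f^-$. The flows from the first three points to the others are gradients, and the remaining flows are arbitrary admissible ones.

Let $\tilde x$ and $\tilde f$ be the solution and flows at $\lambda=1+\tau$. By assumption, $\tilde x_1=\tilde x_2$. Fix $N$ and let $R\to\infty$. By (2), $\tilde x-x$ stays bounded, so along a subsequence both $\tilde x-x$ and $\tilde f$ converge. For $k>3$, the flows $\tilde f_{1k},\tilde f_{2k}$ tend to $\nabla h(z+tu)$, and $\tilde f_{3k}$ tends to $\nabla h(z)$.

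Comparing the two expressions for $y_1-y_3$ gives

$$\delta:=\lim(\tilde x_1-\tilde x_3-Rtu)=-\tau NG+O(1),$$

where the $O(1)$ term is bounded independently of $N$. By (4), $\zeta=\lim(\tilde f_{13}-\tilde f_{23})$ lies in $L$ and is orthogonal to $\delta$. Therefore $\langle\zeta,e\rangle=O(1/N)$.

Comparing the two expressions for $y_1-y_2$ gives

$$2f^0+f^+-f^-=(1+\tau)(2\lim\tilde f_{12}+\zeta).$$

Taking the inner product with $e$ yields $\omega\leqslant2\tau h(e)+O(1/N)$, which is false for large $N$.

*Step 2.* For almost every $z$, both $h$ and $\sigma$ are differentiable at $z$, and $h$ is differentiable at $z+tu$ for almost every $t$. As $t\to\infty$ through such values, (4) gives $\nabla h(z+tu)\to\nabla\sigma(z)$. By Step 1, $\Pi\nabla(h-\sigma)=0$ almost everywhere. The Lipschitz function $h-\sigma$ is therefore invariant under translations by $L$.

Write $F=f_\perp+F_0$ with $f_\perp\perp L$ and $F_0\subset L$, and let $\sigma_0$ be the support function of $F_0$. The invariance reads $h(x)=h(x-\Pi x)+\sigma_0(\Pi x)$. Taking $x\in L$ shows that $\sigma_0=h$ on $L$. Hence

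$$h(x)=h(\Pi x)+h(x-\Pi x).$$

Problem (1) now separates over the proper subspaces $L$ and $L^\perp$. Neither restriction of $h$ allows a split, so both obey the SSC by induction. ∎

The SSC holds for $\ell_p$ with $1\leqslant p<\infty$, and for $\ell_\infty$ with $d\leqslant2$. The only polyhedral norms that obey it are the weighted $\ell_1$-norms in an orthonormal basis. In particular, the uniform-weight result of [9] cannot include $\ell_\infty$ when $d\geqslant3$, as can be checked directly.

*Example 1:* Let $h$ be the $\ell_\infty$-norm on $\mathbb R^3$, with uniform weights on the following 14 points.

| $i$ | Copies | $y_i$ | $x_i^*(2)$ | $x_i^*(4)$ |
|---|---|---|---|---|
| 1 | 1 | $(85,39,40)$ | $(60,40,40)$ | $(43,33,40)$ |
| 2 | 1 | $(79,45,40)$ | $(60,40,40)$ | $(41,35,40)$ |
| 3 | 2 | $(18,-2,60)$ | $(20,0,40)$ | $(18,6,20)$ |
| 4 | 10 | $(-4,0,-4)$ | $(0,0,0)$ | $(4,0,4)$ |

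Condition (2) holds with $f_{12}=(e_1-e_2)/2$, $f_{14}=f_{24}=e_1$, $f_{23}=e_2$, $f_{34}=e_3$ and zero flow between copies. The last flow is $f_{13}=e_1$ at $\lambda=2$ and $f_{13}=e_2$ at $\lambda=4$. Points 1 and 2 split.

## III. Fixed Weights and the Block Rank-One Condition

*Definition 2:* For $d\geqslant2$, the norm $h$ is *curved* if it is $C^2$ near some Euclidean unit vector $u$ at which $\nabla^2h(u)$ has rank $d-1$.

Every $\ell_p$-norm with $1<p<\infty$ is curved: take $u$ proportional to $(1,\dots,1)$.

For a curved norm, the flow around a small, thin triangle of clusters can change arbitrarily fast. The change hardly affects the net force on each cluster, but it can pull apart two points within one of them. We now make this precise.

*Definition 3 (Thin triangle):* Let $u$ be as in Definition 2, let $v\perp u$ be a unit vector, and let $g_1,g_2>0$. Partition the indices into three cells $C_1,C_2,C_3$ and singletons. One of the three cells is a pair $A=\{a,b\}$. The cells preceding and following $A$ in the cyclic order $(C_1,C_2,C_3)$ are called $U$ and $V$, respectively. For $\theta>0$ and $\gamma=\theta^{3/2}$, put

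$$x_{C_1}=0,\qquad x_{C_2}=\gamma(g_1u+\theta v),\qquad x_{C_3}=\gamma(g_1+g_2)u,$$

and place the singletons at $u,2u,\dots$ Given weights $w$ and a vector $f\in B$, define the data $y(w,\theta)$ by (2) at $\lambda=1$. Here $f_{ba}=f$, the flows inside $U$ and $V$ are zero, and the flows between cells are gradients.

Order the cells along $u$, with $C_1,C_2,C_3$ first. Let $w_k^+$ and $w_k^-$ be the total weights joining $C_k$ to later and to earlier cells. Define

$$s_k=\frac{h(u)(w_k^+-w_k^-)}{|C_k|},\qquad\rho=\frac{s_3-s_2}{g_2}-\frac{s_2-s_1}{g_1},$$

$$T=w(a,U)\,w(b,V)-w(b,U)\,w(a,V).$$

*Lemma 1:* Let $\theta\to0$ along a sequence, with weights $w^\theta\to w^0$. Suppose that, for $w^0$, the pair $ab$ is an edge, $U$ and $V$ are connected, and any two of $C_1,C_2,C_3$ are joined by an edge. For small $\theta$, consider the path with weights $w^\theta$ and data $y(w^\theta,\theta)$. There is a $C^1$ function $f(\lambda)$, defined near $\lambda=1$, with $f(1)=f$ and the following properties.

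1. $x_a^*(\lambda)=x_b^*(\lambda)$ if and only if $f(\lambda)\in B$.
2. $\theta^{1/2}f'(1)\to c_0\,\rho\,T\,\nabla^2h(u)v$, where $c_0>0$, and $\rho,T$ are computed from $w^0$.

The proof is in the Appendix. As in [5], it rests on the slope of the path. Here, however, the slope is unbounded unless $\rho T=0$.

Recall that the *blocks* of a graph are its bridges and its maximal 2-connected subgraphs.

*The Block Rank-One Condition (BRC):* We say that $w$ obeys the BRC if every block of the weight graph is a clique on which $w_{ij}=r_ir_j$, for some positive numbers $r_i$ depending on the block.

*Theorem 3:* If $h$ is curved, then agglomerative weights obey the BRC.

*Proof:* Let $ab$ be an edge. Let $U,V$ be disjoint connected sets that avoid $a,b$ and are joined by an edge. We first show that

$$w(a,U)\,w(b,V)=w(b,U)\,w(a,V).\tag{5}$$

Suppose not. Then $A=\{a,b\}$ is joined to both $U$ and $V$. Consider the two orders $(U,A,V)$ and $(V,A,U)$. Passing from one to the other changes the difference between the values $s_k$ of $U$ and $V$ by a nonzero amount. So $s_1\neq s_3$ in at least one order. Fix that order and choose $g_1,g_2$ with $\rho\neq0$.

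The vector $\xi=\rho T\,\nabla^2h(u)v$ is nonzero. Take $f\in\partial h(\xi)$ and apply Lemma 1 with $w^\theta=w$. For small $\theta$, we have $\langle f'(1),\xi\rangle>0$. Hence $\langle f(\lambda),\xi\rangle>h(\xi)$ for $\lambda$ slightly above $1$, so $f(\lambda)\notin B$. The edge $ab$ splits, a contradiction. This proves (5).

Now let $a,b,i_1,\dots,i_k$ be a cycle with $k\geqslant2$. Take $U=\{i_1\}$ and $V=\{i_2,\dots,i_k\}$. The right side of (5) is positive, so $ai_1$ is an edge. Thus any vertex can be skipped in a cycle of length at least four. Repeating this shows that any two vertices on a common cycle are adjacent. Every block is therefore a clique.

For four distinct vertices of a block, (5) gives $w_{ik}w_{jl}=w_{il}w_{jk}$. In a block with at least three vertices, $r_i=(w_{ij}w_{ik}/w_{jk})^{1/2}$ is then independent of $j,k$, and $r_ir_j=w_{ij}$. A bridge needs no argument. ∎

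*Corollary 1:* Let $h$ be smooth and curved, and let $n\geqslant3$. In some neighborhood of the uniform weights, $w$ is agglomerative if and only if $w_{ij}=r_ir_j$ for positive numbers $r_i$.

*Proof:* Combine Theorems 1 and 3. The formula for $r_i$ above shows that $r_i\to1$ as $w$ tends to the uniform weights. ∎

For a curved norm and $n\geqslant4$, the positive agglomerative weights thus lie in an $n$-parameter family within a space of dimension $n(n-1)/2$. No open condition, such as strict diagonal dominance, can guarantee a hierarchy. Moreover, a graph with a chordless cycle of length at least four, such as a two-dimensional grid, admits no agglomerative choice of positive edge weights.

## IV. The Connection With Distance-Based Weights

In practice, the weights are computed from the data, often by

$$w_{ij}=\varphi(|y_i-y_j|).\tag{6}$$

Theorem 3 does not settle this case, since the data that cause a split must also generate the weights. In this section, $h$ is the Euclidean norm and the data points are distinct.

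*Theorem 4:* Let $d\geqslant2$. Let $\varphi:(0,\infty)\to[0,\infty)$ be non-increasing, and continuous on some interval $(0,r_0)$. The weights (6) exclude splits for all data if and only if $\varphi$ is constant. If $\varphi$ is not constant, a split occurs for some four points in a plane.

This covers Gaussian, exponential and inverse-power kernels, their truncations, and neighborhood graphs of fixed radius.

*Proof:* A positive constant is covered by Theorem 1, and $\varphi=0$ is trivial. Let $\varphi$ be non-constant.

We apply Lemma 1 to four points $a,b,p,q$, with $u,v$ orthonormal and $|f|=1$. Here $\nabla^2h(u)v=v$. If

$$\rho\,T\,\langle f,v\rangle>0,\tag{7}$$

then, for small $\theta$, $|f(\lambda)|$ crosses $1$ upwards at $\lambda=1$, and $ab$ splits. With the weights fixed, dilating the data only rescales the path and $\lambda$. It therefore suffices to arrange (7) and make (6) hold for a dilate of $y(w,\theta)$. We write $y(w,0)$ for the limit of these data as $\theta\to0$.

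*Case 1: $\varphi$ is constant on some interval $(0,R)$.* Take $R$ maximal and normalize the constant to $1$. Choose a continuity point $R'\in(R,1.1R)$ of $\varphi$, and write $\varphi(R')=1-\beta$ with $\beta\in(0,1]$.

Set $w_{aq}=1-\beta$ and all other weights to $1$. Use the order $(A,\{p\},\{q\})$. Then $T=-\beta$ and $s_1\neq s_2$, so we can choose $g_1,g_2$ with $\rho\neq0$. Take $f=\frac45u\pm\frac35v$, with the sign that gives (7). The limit data are

$$y_a=-(2-\beta)u-f,\qquad y_b=-2u+f,\qquad y_p=u,\qquad y_q=(3-\beta)u.$$

We have $|y_a-y_q|^2=(5.8-2\beta)^2+0.36$. The other five squared distances are positive and at most $(4.2-\beta)^2+0.36$. So $|y_a-y_q|$ exceeds each other distance by a factor greater than $1.1$, and this persists for small $\theta$. Dilate the data so that $|y_a-y_q|=R'$. The other distances are then below $R$, and (6) holds.

*Case 2: $\varphi$ is constant on no interval $(0,R)$.* We can choose $r_*>0$ such that $\varphi$ is positive and continuous on $I=[r_*/13,13r_*]$, and $\varphi(r)<\varphi(r_*)$ for all $r>r_*$. Indeed, take sufficiently small $r'<r''$ with $\varphi(r')>\varphi(r'')$, and let $r_*$ be the last point at which $\varphi=\varphi(r')$. Let $\tilde\varphi$ agree with $\varphi$ on $I$ and extend it continuously by constants on both sides.

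Use the order $(\{p\},A,\{q\})$ and $f=\frac12u+\frac{\sqrt3}2v$. The limit data are

$$\begin{aligned}
y_p&=-(w_{pq}+w_{ap}+w_{bp})u,&\qquad y_a&=(w_{ap}-w_{aq})u-w_{ab}f,\\
y_q&=(w_{pq}+w_{aq}+w_{bq})u,&\qquad y_b&=(w_{bp}-w_{bq})u+w_{ab}f.
\end{aligned}$$

On the cube $[\varphi(13r_*),\varphi(r_*/13)]^6$, define

$$\Phi_\theta(w)_{ij}=\tilde\varphi\Big(r_*\frac{|y_i-y_j|}{|y_a-y_p|}\Big),\qquad y=y(w,\theta).$$

For small $\theta\geqslant0$, the $v$-component of $y_a-y_p$ is bounded away from zero. Hence $\Phi_\theta$ is a continuous map of the cube into itself, and $\Phi_\theta\to\Phi_0$ uniformly.

We first examine an arbitrary fixed point $w$ of $\Phi_0$. At such a point, a pair that is at least as close as another has at least as large a weight. Put $t_i=\langle y_i,u\rangle$, so that $t_p<0<t_q$. We claim that

$$t_p<t_a<t_b<t_q.\tag{8}$$

- If $t_b\leqslant t_p$, then $b$ is closer to $p$ than to $q$. Thus $w_{bp}\geqslant w_{bq}$ and $t_b>0$, a contradiction. So $t_p<t_b$, and symmetrically $t_a<t_q$.
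- If $t_b\geqslant t_q$, then $b$ is closer to $q$ than to $p$ or $a$. Thus $w_{bq}\geqslant\max(w_{bp},w_{ab})$, and
$$t_q-t_b=w_{pq}+w_{aq}+2w_{bq}-w_{bp}-w_{ab}/2>0,\tag{9}$$
a contradiction. So $t_b<t_q$, and symmetrically $t_p<t_a$.
- If $t_b\leqslant t_a$, then $w_{bp}\geqslant w_{ap}$ and $w_{aq}\geqslant w_{bq}$. This gives $t_b-t_a\geqslant w_{ab}>0$, a contradiction.

By (8), $|y_a-y_p|<|y_b-y_p|$ and $|y_b-y_q|<|y_a-y_q|$. The choice of $r_*$ gives $w_{ap}>w_{bp}$, and monotonicity gives $w_{bq}\geqslant w_{aq}$. Hence $T>0$.

Next, let $\bar w$ be the largest weight. All distances are at most $6\bar w$. A closest pair has weight $\bar w$, and it is one of $ab$, $pq$, $ap$, $bq$. In the first two cases its distance is at least $\bar w$. In the last two it is at least $\bar w/2$, by the identity in (9) and its mirror image. So the ratio of any two distances is at most $12$.

Finally, $s_2-s_1=t_p-(t_a+t_b)/2<0$. The fixed points of $\Phi_0$ form a compact set that does not depend on $g_1,g_2$. We may therefore take $g_1=1$ and $g_2$ so large that $\rho>0$ at all of them.

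By Brouwer's theorem, $\Phi_\theta$ has a fixed point $w^\theta$. Along a sequence $\theta\to0$, these converge to a fixed point of $\Phi_0$, at which (7) holds. For small $\theta$, all distance ratios are below $13$, so $\tilde\varphi$ is evaluated only where it equals $\varphi$. After dilation to $|y_a-y_p|=r_*$, the data generate the weights $w^\theta$ through (6). ∎

These splits persist in large samples.

*Corollary 2:* Let $d\geqslant2$, and let $\varphi$ be a non-constant kernel as in Theorem 4. There are a smooth probability density on $\mathbb R^d$ and constants $0<\lambda_-<\lambda_+$ with the following property. With probability tending to one, an independent sample of size $n$ contains two groups of at least $n/5$ points each that share one centroid at $\lambda=4\lambda_-/n$ and have two different centroids at $\lambda=4\lambda_+/n$.

*Proof:* Take the four points constructed above. In both cases, $\varphi$ is continuous at their six distances. Choose $\lambda_-<\lambda_+$ on either side of the crossing and close to it. At $\lambda_+$, we have $x_a^*\neq x_b^*$. At $\lambda_-$, there are three distinct centroids, $x_a^*=x_b^*$, and the flow on $ab$ has norm below $1$.

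Both situations persist under small changes of the data, the weights, and the coefficients (masses) of the squared errors. For the first, use continuity of the minimizer. For the second, use continuity of the minimizer constrained by $x_a=x_b$, and of the flow that it requires on $ab$.

Take an equal mixture of four smooth densities supported within distance $\varepsilon$ of these points. Let the four groups have sizes $n_k$, and put $\mu_k=4n_k/n$, which tends to $1$ in probability. Contract each group and set $\lambda=4\lambda_\pm/n$. For small $\varepsilon$ and large $n$, (3) is a small perturbation of the four-point problem, with masses $\mu_k$.

Give each point the centroid of its group, and use the contracted flows between groups. The residuals $b_i$ in (2) sum to zero on each group. They tend to zero with $\varepsilon$, uniformly in the sample. Within group $k$, they are carried by the flows

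$$f_{ij}=\frac{b_i-b_j}{\lambda_\pm\mu_kw_{ij}}.$$

Since $w_{ij}\geqslant\varphi(2\varepsilon)$ is bounded below, these flows have norm at most $1$ for small $\varepsilon$. The contracted solution therefore solves (1). ∎

Three remarks delimit these results. First, the dimension is essential in Theorem 4, since decreasing kernels exclude splits on the line [9]. Second, the theorems concern guarantees over all data. They do not say how frequent or how large splits are for a given distribution. Third, we have not determined which weights obeying the BRC are agglomerative far from the uniform ones. Nearest-neighbor weights and the tree-based weights of [10] are not of the form (6), and Theorem 4 does not cover them.

## V. Conclusion

We studied when the convex clustering path can be followed by merging alone. For uniform weights, the SSC on the norm is necessary and sufficient. For curved norms, the BRC on fixed weights is necessary, and for smooth curved norms it is also sufficient near uniform weights. For the Euclidean norm in dimension at least two, every non-constant, non-increasing kernel that is continuous at small distances admits a split. An exact path algorithm for such a kernel must therefore be able to undo a merge.

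## Appendix

*Proof of Lemma 1:* For small $\theta$, the cells have distinct positions, and $h$ is $C^2$ near all their differences. The configuration solves (3) at $\lambda=1$. The Jacobian of the contracted optimality equations is positive definite, so the contracted solution $x_C(\lambda)$ is $C^1$ near $1$. Define $f(\lambda)$ by

$$2\lambda w_{ab}f(\lambda)=y_b-y_a-\lambda\sum_{D\neq A}\big(w(b,D)-w(a,D)\big)\nabla h(x_A-x_D).\tag{10}$$

*Part 1.* Give every point the position of its cell, and use gradients as the flows between cells. By (3), the residuals in (2) sum to zero on each cell. On $U$ and $V$ they vanish at $\lambda=1$. Since these cells are connected, for $\lambda$ near $1$ their residuals are carried by flows in $B$ along spanning trees.

The lifted configuration thus minimizes (1) under the single constraint $x_a=x_b$. It is the unconstrained minimizer exactly when the flow required on $ab$ belongs to $B$. All other flows at $a$ and $b$ are uniquely determined, so this required flow is $f_{ba}=f(\lambda)$.

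*Part 2.* Primes denote derivatives at $\lambda=1$, and all estimates refer to $\theta\to0$. Let $\nu_{CD}=\nabla^2h(x_C-x_D)(x_C'-x_D')$ be the derivative of the flow between two cells. Differentiating (3) gives

$$|C|\,x_C'=-\sum_{D\neq C}w(C,D)\big(\nabla h(x_C-x_D)+\nu_{CD}\big).\tag{11}$$

Take the inner product with $x_C'$ and sum over the cells:

$$\sum_C|C|\,|x_C'|^2+\sum_{\{C,D\}}w(C,D)\langle x_C'-x_D',\nu_{CD}\rangle=O(|x'|).$$

Every term on the left is nonnegative. Hence $x'=O(1)$, and every term is $O(1)$. In particular, $\nu_{CD}=O(1)$ unless both cells belong to the triangle.

Orient the sides of the triangle cyclically:

$$z_1=x_{C_2}-x_{C_1},\qquad z_2=x_{C_3}-x_{C_2},\qquad z_3=x_{C_1}-x_{C_3}.$$

Let $W_k$ be their total weights, and let $\nu_k=\nabla^2h(z_k)z_k'$. Put $g_3=g_1+g_2$ and

$$u_1=u+\theta v/g_1,\qquad u_2=u-\theta v/g_2,\qquad u_3=u,$$

so that $z_k=\pm\gamma g_ku_k$. Decompose $z_k'=\alpha_ku_k+\epsilon_k$ with $\epsilon_k\perp u_k$. By homogeneity,

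$$\gamma g_k\nu_k=\nabla^2h(u_k)\,\epsilon_k.\tag{12}$$

The matrix $\nabla^2h(u_k)$ annihilates $u_k$ and is uniformly positive definite on $u_k^\perp$. Therefore $|\epsilon_k|$ is comparable to $\gamma|\nu_k|$. The bound $\langle z_k',\nu_k\rangle=O(1)$ then gives $\nu_k=O(\gamma^{-1/2})$.

Each $\nu_{CD}$ is orthogonal to $x_C-x_D$, whose direction is $\pm u+O(\theta)$. Hence

$$\langle\nu_{CD},u\rangle=O(\theta\gamma^{-1/2})=O(\theta^{1/4}).$$

The $u$-component of (11) now shows that $\langle x_{C_k}',u\rangle\to s_k$. Consequently,

$$\alpha_1\to s_2-s_1,\qquad\alpha_2\to s_3-s_2.$$

Put $\kappa=W_1\nu_1$. Applying (11) at the three vertices of the triangle gives

$$W_k\nu_k=\kappa+O(1),\qquad k=1,2,3.\tag{13}$$

Let $H=\nabla^2h(u)$, and apply $H$ to the identity $z_1'+z_2'+z_3'=0$. Since $Hu=0$,

$$\sum_kH\epsilon_k=\theta\Big(\frac{\alpha_2}{g_2}-\frac{\alpha_1}{g_1}\Big)Hv.$$

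By (12), (13) and continuity of the Hessian, the left side equals

$$\gamma\kappa\sum_k\frac{g_k}{W_k}+o(\gamma|\kappa|)+O(\gamma).$$

Dividing by $\theta$ and using $\gamma/\theta=\theta^{1/2}$, we obtain

$$\theta^{1/2}\kappa\to\frac{\rho\,Hv}{\sum_kg_k/W_k},\tag{14}$$

with the weights on the right evaluated at $w^0$.

By (13), $\nu_{AU}=\kappa/w(A,U)+O(1)$ and $\nu_{AV}=-\kappa/w(A,V)+O(1)$. Differentiating (10) therefore gives

$$f'(1)=\frac{T\,\kappa}{w_{ab}\,w(A,U)\,w(A,V)}+O(1),$$

where $T$ and the weights are evaluated at $w^\theta$. Together with (14), this proves Part 2. ∎

*Proof of Theorem 1:* Rescale so that $1\leqslant r_i\leqslant1+\eta$, where $\eta=cn^{-3/2}\leqslant1$. Fix $\lambda_0<\lambda$, and contract the clusters of $x^*(\lambda_0)$. Let $\Delta$ denote the increment from $\lambda_0$ to $\lambda$ in the contracted problem. We show that its solution at $\lambda$ also solves (1).

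Write (3) as $|C|(\bar y_C-x_C)=\lambda z_C$, where $z$ is a subgradient of the contracted penalty. Then

$$|C|\Delta x_C=-(\lambda-\lambda_0)z_C(\lambda)-\lambda_0\Delta z_C.$$

Monotonicity of the subdifferential gives $\sum_C\langle\Delta z_C,\Delta x_C\rangle\geqslant0$. By the Cauchy–Schwarz inequality,

$$\sum_C|C|\,|\Delta x_C|^2\leqslant(\lambda-\lambda_0)^2\sum_C\frac{|z_C(\lambda)|^2}{|C|}.$$

Since $|z_C|$ is at most a constant times $n|C|$, it follows that the dual norm of $\Delta x_C$ is at most $Kn^{3/2}(\lambda-\lambda_0)$, where $K$ depends only on $h$.

Put $R_C=\sum_{i\in C}r_i$, and use the contracted flows between different cells. For $i\in C$, the residual in (2) is

$$b_i=y_i-x_C-\lambda r_i\sum_{D\neq C}R_Df_{CD}=y_i-x_C-\frac{r_i|C|}{R_C}(\bar y_C-x_C).$$

At $\lambda_0$, smoothness makes every flow between distinct clusters equal to the corresponding gradient. Hence $b_i(\lambda_0)=\lambda_0\sum_{j\in C}r_ir_jf_{ij}(\lambda_0)$, with $f_{ij}(\lambda_0)\in B$. Moreover,

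$$\Delta b_i=\sum_{j\in C}r_ir_j\,G_{ij},\qquad G_{ij}=\frac{(r_i-r_j)\,\Delta x_C}{r_ir_jR_C}.$$

If $c\leqslant\min(1,1/K)$, then $G_{ij}\in(\lambda-\lambda_0)B$. The flows $(\lambda_0f_{ij}(\lambda_0)+G_{ij})/\lambda$ are antisymmetric, belong to $B$, and complete (2) at $\lambda$. No cluster has split. ∎
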